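\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\Sample}{\mathsf{Sample}}

\title{Minimax Regret Spanning Trees from Multiple Sources:\\ A Polylogarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of a single spanning tree whose regret is small under each of $K$ cost vectors. Averaging the costs gives a $K$-approximation, which to our knowledge has been the best ratio since 2006, while the known hardness is only nearly logarithmic. We give a randomized polynomial-time $O(\log^2K)$-approximation. It applies to the bases of any matroid represented over the rationals. The algorithm plays an exponentiated gradient adversary against an optimization oracle, with a payoff that multiplies regret by an exponential penalty on the range of cost levels at which a tree is suboptimal. The resulting lottery can be rounded to one tree by a recursion of depth $O(\log\log K)$. For strongly base-orderable matroids, which include the selection problem, we obtain a deterministic $O(\log K)$-approximation, nearly matching the hardness for that class.
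\end{abstract}

\section{INTRODUCTION}

A decision must often serve several environments at once. A planner laying out a network, for instance, may hold one estimate of link costs from each of $K$ sources without knowing which source, or which mixture of sources, describes the future. The minimax regret criterion compares the chosen network with the best network for each source and minimizes the largest difference. For spanning trees, this is one of the basic problems of robust discrete optimization (Kouvelis and Yu, 1997).

Its approximability is poorly understood. The minimum spanning tree for the average cost is within a factor $K$ of optimal (Aissi et al., 2006, 2009), and the known lower bound is nearly logarithmic (Kasperski and Zieli\'nski, 2011). When the objective is worst-case \emph{cost}, randomized rounding nearly closes the corresponding gap. That method does not carry over to regret. Its error scales with the costs of the edges, and regret can be an arbitrarily small difference between two large sums. This leaves the question: is the right approximation ratio for minimax regret polynomial in $K$, or polylogarithmic?

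We show that it is polylogarithmic, by giving an $O(\log^2K)$-approximation. Our starting point is the method of Carranza and Athey (2025) for multi-source policy learning: center each source at its own optimum, let an exponentiated gradient adversary choose mixtures, and answer each mixture with an oracle. Such a game produces a lottery, and the best lottery can be $K$ times better than every tree. We change the payoff so that the oracle can still be implemented and the lottery can be rounded. We then give a rounding procedure that exploits the new payoff.

\section{RELATED WORK}

\textit{Minimax Regret Combinatorial Optimization.}
Aissi et al.\ (2009) and Kasperski and Zieli\'nski (2016) survey the area. For constant $K$, minimax regret spanning tree has a fully polynomial approximation scheme (Aissi et al., 2007). When $K$ is part of the input, the best ratio we are aware of is $K$. Kasperski and Zieli\'nski (2011) rule out ratio $O(\log^{1-\epsilon}n)$ for input size $n$, unless NP has quasi-polynomial algorithms. Under the same assumption, Kasperski et al.\ (2015) rule out $O(\log^{1-\epsilon}K)$ for partition matroids. For worst-case nonnegative cost, Chekuri et al.\ (2010) give logarithmic guarantees over matroids, and Li et al.\ (2024) give a polylogarithmic ratio for paths in quasi-polynomial time.

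\textit{Minimax Regret through Game Dynamics.}
The algorithm of Carranza and Athey (2025) builds on Agarwal and Zhang (2022) and on the game dynamics of Freund and Schapire (1996). None of these works studies approximation algorithms for a single combinatorial solution. Mastin et al.\ (2015) compute optimal minimax regret lotteries and identify the factor $K$ between lotteries and single solutions.

\textit{Rounding and Local Search.}
We use maximum entropy rounding (Asadpour et al., 2010), together with the observation that nearly tight sets have deficiencies distributed as Bernoulli sums of small mean (Oveis Gharan et al., 2011). Merging bases two at a time comes from Chekuri et al.\ (2010). Local search on a modified objective appears in Filmus and Ward (2014), and Peng (2024) uses a different recursive width reduction for multi-distribution learning. Our contributions are the payoff, its two drift inequalities, and the recursion built on them.

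\section{PRELIMINARIES}

\subsection{Setting}

Let $M$ be a matroid of rank $r$ on a ground set $E$ of size $m$, with rank function $\rk$. We identify a base with its indicator vector. In the main example, $E$ is the edge set of a connected graph and the bases are its spanning trees. Each source $s\in[K]$ has a cost vector $c_s\in\mathbb{Q}^E$, with entries of either sign. By repeating sources we may take $K\ge4$. Logarithms are natural unless a base is shown.

\subsection{Objective}

\begin{definition}[Regret]
The regret of a base $B$ under source $s$, and the optimal value, are
\[
R_s(B)=c_s(B)-\min_{B'}c_s(B'),\qquad \OPT=\min_B\max_{s\in[K]}R_s(B).
\]
\end{definition}

Regret under a mixture $\sum_s\lambda_sc_s$ is at most $\sum_s\lambda_sR_s(B)$. Thus $\max_sR_s(B)$ is also the worst-case regret over all mixtures of the sources.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Representation]\label{ass:rep}
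The matroid is given as the column matroid of a rational matrix.
\end{assumption}

For spanning trees, this matrix is the signed incidence matrix of the graph.

Let $B^\circ$ minimize $\sum_sc_s$, and put $U=\max_sR_s(B^\circ)$. Since $B^\circ$ also minimizes $\sum_sR_s$, we have $\OPT\le U\le K\cdot\OPT$. If $U=0$, we return $B^\circ$. Otherwise, one of the values $V=2^jU/K$ with $0\le j\le\lceil\log_2K\rceil$ satisfies $\OPT\le V\le2\,\OPT$. We run the algorithm on the costs $c_s/V$ for each such $V$ and keep the best base found. At the price of a factor $2$, we may therefore assume the following.

\begin{assumption}[Normalization]\label{ass:norm}
Some base $B^*$ has $R_s(B^*)\le1$ for all $s$, and $R_s(B^\circ)\le K$ for all $s$.
\end{assumption}

\section{APPROACH}

We first write regret as a sum of nonnegative terms. We then penalize the total weight of the terms that are nonzero.

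\subsection{Level Sets and Open Length}

Let $v_1<\dots<v_q$ be the distinct values of $c_s$. The \emph{level sets} of source $s$ are the sets $S=\{e:c_s(e)\le v_j\}$ for $j<q$, with \emph{lengths} $y_{s,S}=v_{j+1}-v_j$. For a convex combination $x$ of bases, the \emph{deficiency} of $S$ is
\[
\delta_S(x)=\rk(S)-x(S)\ge0.
\]
We have $c_s(x)=rv_q-\sum_Sy_{s,S}\,x(S)$, and the greedy base for $c_s$ has deficiency zero on all level sets of $s$. Extending $R_s$ affinely, we obtain
\begin{equation}\label{eq:levels}
R_s(x)=\sum_Sy_{s,S}\,\delta_S(x).
\end{equation}

\begin{definition}[Open Length]
A level set $S$ is \emph{open} at $x$ if $\delta_S(x)>0$, and \emph{closed} otherwise. The open length of $x$ under source $s$ is
\[
\ell_s(x)=\sum_Sy_{s,S}\,\one\{\delta_S(x)>0\}.
\]
\end{definition}

Rounding can keep closed sets closed, so the open length sets the scale of the rounding error. A base has integer deficiencies and satisfies $\ell_s(B)\le R_s(B)$. A fractional point need not. For example, take $K$ parallel edges and let $c_s$ be the indicator of edge $s$. The uniform lottery has regret $1/K$ and open length $1$ under every source, while $\OPT=1$.

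\subsection{Optimization Objective}

Put $L=\lceil\log_2\log_2K\rceil$ and $\eta=1/(192L)$.

\begin{definition}[Penalized Regret]
The penalized regret of a base $B$ under source $s$ is
\[
F_s(B)=R_s(B)\,e^{\eta\ell_s(B)}.
\]
\end{definition}

Since $e^t\le1+te^t$ and $\ell_s(B)\le R_s(B)$, we have
\begin{equation}\label{eq:self}
e^{\eta\ell_s(B)}\le1+\eta F_s(B).
\end{equation}
Our intermediate goal is a lottery with $\max_s\E F_s(B)=O(1)$. The payoff is linear in the deficiencies as long as the open sets stay the same, so fluctuations on open sets cancel on average. Its exponent grows only when a closed set opens.

\section{ALGORITHM}

\subsection{Swap Oracle}

\begin{definition}[Swap Oracle]
Given a probability vector $w$ with all $w_s\ge1/(2K)$, let $\Phi=\sum_sw_sF_s$. The oracle starts at $B^\circ$. While $\Phi(B)>4$, it moves to a base $B-e+f$ whose value is at most $(1-\frac1{6r})\Phi(B)$. It then returns $B$.
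\end{definition}

Under Assumption~\ref{ass:norm}, such a move always exists (Proposition~\ref{prop:oracle}). If none is found, we abandon the current guess $V$.

\subsection{Exponentiated Gradient and Recursive Rounding}

The adversary runs exponentiated gradient on the payoffs $F_s$. The oracle's answers form a lottery with bounded expected penalized regret, although individual answers can have regret of order $K$.

To remove these large values we use a randomized map $\Round$, constructed in Appendix~\ref{app:round}. It takes a fractional point to a base, keeps closed sets closed, and increases expected deficiencies by a factor of at most $1+\xi$. The remaining parameters are
\[
\rho_i=2^{-1-2^{L-i}}\quad(0\le i\le L),\qquad
N_i=\Big\lceil\frac{2\log K}{\rho_i}\Big\rceil,\qquad
\xi=\eta\rho_0,\qquad J=\lceil\log K\rceil.
\]
They satisfy
\begin{equation}\label{eq:params}
\frac1{2K^2}\le\rho_0\le\frac1{2K},\qquad \rho_i^2=\frac{\rho_{i-1}}2,\qquad \rho_0\le\rho_i\le\rho_L=\frac14.
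\end{equation}
Algorithm~\ref{alg:main} gives the full procedure. Every call uses fresh randomness.

\begin{algorithm}[ht]
\caption{Exponentiated gradient with recursive rounding}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $T=\lceil K\log K\rceil$ and $\lambda^{(1)}_s=1/K$ for all $s$.
\FOR{$t=1,\dots,T$}
\STATE Obtain $B^{(t)}$ from the swap oracle with weights $w_s=\lambda^{(t)}_s/2+1/(2K)$.
\STATE Set $\lambda_s^{(t+1)}\propto\lambda_s^{(t)}\exp\big(F_s(B^{(t)})/(8K)\big)$.
\ENDFOR
\STATE Define $\Sample(0)$ to return a uniformly random member of $B^{(1)},\dots,B^{(T)}$.
\STATE For $1\le i\le L$, define $\Sample(i)$ as follows. Draw $C_0\leftarrow\Sample(0)$. For $0\le t<N_i$, draw
\[
B_t\leftarrow\Sample(i-1),\qquad C_{t+1}\leftarrow\Round\big((1-\rho_i)C_t+\rho_iB_t\big).
\]
The output of $\Sample(i)$ is $C_{N_i}$.
\STATE Let $\bar x$ be the average of $J$ independent outputs of $\Sample(L)$.
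\RETURN $\hat B=\Round(\bar x)$.
\end{algorithmic}
\end{algorithm}

\section{REGRET BOUNDS}

This section states the guarantees. Complete proofs are in Appendices~\ref{app:aux}--\ref{app:sbo}.

\subsection{Regret Bound for Spanning Trees}

\begin{theorem}[Polylogarithmic Approximation]\label{thm:main}
There is a universal constant $C$ and a randomized polynomial-time algorithm that, under Assumption~\ref{ass:rep}, returns a base $\hat B$ satisfying
\[
\max_{s\in[K]}R_s(\hat B)\le C\log^2K\cdot\OPT
\]
with probability at least $3/4$. In particular, this holds for minimax regret spanning tree.
\end{theorem}

The ratio does not depend on the size of the graph or the magnitude of the costs. Since regret is computable, repetition makes the failure probability exponentially small. Combined with the hardness result of Kasperski and Zieli\'nski (2011), the theorem places the best ratio between $\log^{1-\epsilon}K$ and $O(\log^2K)$, unless NP has randomized quasi-polynomial algorithms.

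The theorem also applies to estimated costs. Suppose that, for each source, the estimates give the cost difference between any two bases to within $\varepsilon$. Then every regret is estimated to within $\varepsilon$, and the output has true worst-case regret $O(\log^2K)(\OPT+\varepsilon)$.

\subsection{Proof Sketch}

The difference $B^*-B$ is a sum of single swaps, each feasible at $B$. None of them can lower the deficiency of a closed set. Hence there is no cancellation on closed sets, and the total length opened by all these swaps is at most $R_s(B^*)\le1$. On open sets there may be a great deal of cancellation, but there the payoff is linear. This proves that the oracle succeeds, and exponentiated gradient then gives $\E F_s\le24$ for every source.

A second drift inequality shows that each level of the recursion nearly preserves this bound. Consequently, with high probability every base generated has open length at most $W=O(\log K\log\log K)$.

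Next, suppose the regret of the input bases has tails of scale $a$. Averaging them at rate $\rho$ reduces that scale to $\rho a$, while repeated rounding adds noise of scale $W/\rho$. Balancing the two gives scale $\sqrt{aW}$. After $L$ levels the scale has fallen to $O(W)$. The last rounding step has Poisson tails, and gives regret $O(W\log K/\log\log K)=O(\log^2K)$.

\subsection{Regret Bound for Strongly Base-Orderable Matroids}

A matroid is \emph{strongly base-orderable} if any two bases $B,B'$ admit a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $(B\setminus X)\cup\pi(X)$ is a base for every $X\subseteq B\setminus B'$. Examples include uniform matroids (selecting $r$ of $m$ items), partition and transversal matroids, and gammoids (Schrijver, 2003). For this class no rounding is needed.

\begin{theorem}[Logarithmic Approximation]\label{thm:sbo}
For a strongly base-orderable matroid given by an independence oracle, a base with worst-case regret at most $4\log(10K)\cdot\OPT$ can be found in deterministic polynomial time.
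\end{theorem}

By the hardness for partition matroids, the exponent of the logarithm is optimal for this class unless NP has quasi-polynomial algorithms.

\section{CONCLUSION}

Minimax regret spanning tree can be approximated within $O(\log^2K)$, an exponential improvement over averaging the sources. The game between a mixture adversary and an oracle leads to a good single tree once its payoff accounts for open length as well as regret.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A.~Agarwal and T.~Zhang (2022). Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}.

H.~Aissi, C.~Bazgan, and D.~Vanderpooten (2006). Approximating min-max (regret) versions of some polynomial problems. \emph{COCOON}.

H.~Aissi, C.~Bazgan, and D.~Vanderpooten (2007). Approximation of min-max and min-max regret versions of some combinatorial optimization problems. \emph{Eur.\ J.\ Oper.\ Res.}, 179.

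H.~Aissi, C.~Bazgan, and D.~Vanderpooten (2009). Min-max and min-max regret versions of combinatorial optimization problems: A survey. \emph{Eur.\ J.\ Oper.\ Res.}, 197.

A.~Asadpour, M.~Goemans, A.~Madry, S.~Oveis Gharan, and A.~Saberi (2010). An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. \emph{SODA}.

R.~Brualdi (1969). Comments on bases in dependence structures. \emph{Bull.\ Austral.\ Math.\ Soc.}, 1.

A.~G.~Carranza and S.~Athey (2025). Robust offline policy learning with observational data from multiple sources. \emph{AISTATS}. arXiv:2410.08537.

C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen (2010). Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}.

Y.~Filmus and J.~Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J.\ Comput.}, 43.

Y.~Freund and R.~Schapire (1996). Game theory, on-line prediction and boosting. \emph{COLT}.

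J.~B.~Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag (2006). Determinantal processes and independence. \emph{Probab.\ Surveys}, 3.

A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski (2015). Approximability of the robust representatives selection problem. \emph{Oper.\ Res.\ Lett.}, 43.

A.~Kasperski and P.~Zieli\'nski (2011). On the approximability of robust spanning tree problems. \emph{Theoret.\ Comput.\ Sci.}, 412.

A.~Kasperski and P.~Zieli\'nski (2016). Robust discrete optimization under discrete and interval uncertainty: A survey. In \emph{Robustness Analysis in Decision Aiding, Optimization, and Analytics}. Springer.

P.~Kouvelis and G.~Yu (1997). \emph{Robust Discrete Optimization and Its Applications}. Kluwer.

S.~Li, C.~Xu, and R.~Zhang (2024). Polylogarithmic approximations for robust $s$-$t$ path. \emph{ICALP}.

R.~Lyons (2003). Determinantal probability measures. \emph{Publ.\ Math.\ IH\'ES}, 98.

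A.~Mastin, P.~Jaillet, and S.~Chin (2015). Randomized minmax regret for combinatorial optimization under uncertainty. \emph{ISAAC}.

S.~Oveis Gharan, A.~Saberi, and M.~Singh (2011). A randomized rounding approach to the traveling salesman problem. \emph{FOCS}.

B.~Peng (2024). The sample complexity of multi-distribution learning. \emph{COLT}.

A.~Schrijver (2003). \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.
\par\endgroup

\appendix

\section{AUXILIARY RESULTS}\label{app:aux}

We rely on three known facts. See Schrijver (2003) for background on matroids.

\begin{lemma}[Exchange bijection; Brualdi, 1969]\label{lem:brualdi}
For any bases $B,B'$ of a matroid, there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $B-e+\pi(e)$ is a base for every $e\in B\setminus B'$.
\end{lemma}

\begin{lemma}[Greedy bases]\label{lem:greedy}
Let $H_1\subset\dots\subset H_q=E$ be the nonempty superlevel sets of $h:E\to\mathbb R$, and let $H_0=\emptyset$. The bases of $M$ that maximize $h$ are exactly the bases of $\bigoplus_j(M|H_j)/H_{j-1}$.
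\end{lemma}

\begin{lemma}[Determinantal measures; Lyons, 2003; Hough et al., 2006]\label{lem:dpp}
Let $A$ be a real $r\times m$ matrix of rank $r$, and let $z\in(0,\infty)^m$. Draw a set $B$ of $r$ columns with probability
\[
\frac{\det(A_B)^2\prod_{e\in B}z_e}{Z(z)},\qquad Z(z)=\det\big(A\operatorname{diag}(z)A^\top\big).
\]
Let $P$ be the orthogonal projection onto the row space of $A\operatorname{diag}(z)^{1/2}$. For every set $S$ of columns, $\Pr(S\subseteq B)=\det P_{S,S}$. Moreover, $|B\cap S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $P_{S,S}$.
\end{lemma}

\section{BOUNDING PENALIZED REGRET}\label{app:game}

When a source is fixed, we drop its index, and sums over $S$ run over its level sets. Assumption~\ref{ass:norm} is in force from here through Appendix~\ref{app:sbo}.

\subsection{Oracle Guarantee}

\begin{lemma}\label{lem:swap}
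Fix a base $B$, and let $B_e=B-e+\pi(e)$ be the swaps given by Lemma~\ref{lem:brualdi} for $B$ and $B^*$. For every source,
\[
\sum_e\big(F(B_e)-F(B)\big)\le\frac98-\frac23F(B).
\]
\end{lemma}

\begin{proof}
Write $R,\ell,F$ for the values at $B$. Since $\sum_e(B_e-B)=B^*-B$ and deficiency is affine,
\begin{equation}\label{eq:telescope}
\sum_e\big(\delta_S(B_e)-\delta_S(B)\big)=\delta_S(B^*)-\delta_S(B)\quad\text{for every }S.
\end{equation}
In particular, $\sum_e(R(B_e)-R)\le1-R$.

Let $o_e=\sum_{S\text{ closed at }B}y_S\delta_S(B_e)\ge0$. Summing \eqref{eq:telescope} over the closed sets with weights $y_S$ gives $\sum_eo_e\le R(B^*)\le1$. A swap changes each deficiency by at most one, so
\[
\ell(B_e)\le\ell+o_e,\qquad R(B_e)\le R+\ell+o_e\le2R+1.
\]
Using $e^{\eta o_e}\le1+2\eta o_e$, we get
\[
F(B_e)\le e^{\eta\ell}\big(R(B_e)+2\eta o_e(2R+1)\big).
\]
Therefore,
\begin{align*}
\sum_e\big(F(B_e)-F\big)&\le e^{\eta\ell}\big(1-R+2\eta(2R+1)\big)\\
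&=(1+2\eta)e^{\eta\ell}-(1-4\eta)F\\
&\le1+2\eta-(1-5\eta-2\eta^2)F,
\end{align*}
where the last step uses \eqref{eq:self}. The claim follows because $\eta\le1/16$.
\end{proof}

\begin{proposition}\label{prop:oracle}
The swap oracle returns a base with $\Phi(B)\le4$ after $O(rK)$ moves.
\end{proposition}

\begin{proof}
The swaps in Lemma~\ref{lem:swap} do not depend on the source. Averaging with weights $w$ gives
\[
\sum_e\big(\Phi(B_e)-\Phi(B)\big)\le\frac98-\frac23\Phi(B).
\]
When $\Phi(B)\ge7/2$, the right side is at most $-\Phi(B)/3$. There are at most $r$ swaps, so one of them has $\Phi(B_e)\le(1-\frac1{3r})\Phi(B)$. Finally, the initial value is $\Phi(B^\circ)\le Ke^K$.
\end{proof}

\subsection{Exponentiated Gradient Guarantee}

\begin{proposition}\label{prop:eg}
For every source, the output $B$ of $\Sample(0)$ satisfies $\E F_s(B)\le24$, and always satisfies $R_s(B)\le8K$.
\end{proposition}

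\begin{proof}
By the oracle guarantee and the choice of $w$,
\[
\sum_s\lambda_s^{(t)}F_s(B^{(t)})\le8,\qquad R_s(B^{(t)})\le F_s(B^{(t)})\le8K.
\]
Let $Y_t=\sum_s\exp\big(\sum_{t'\le t}F_s(B^{(t')})/(8K)\big)$, so that $Y_0=K$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $Y_t\le(1+2/K)Y_{t-1}$. Hence, for each $s$,
\[
\frac1T\sum_{t=1}^TF_s(B^{(t)})\le\frac{8K}T\log Y_T\le\frac{8K\log K}T+16\le24.\qedhere
\]
\end{proof}

\section{ROUNDING A FRACTIONAL BASE}\label{app:round}

\begin{proposition}\label{prop:round}
Suppose Assumption~\ref{ass:rep} holds. Let $x$ be a rational convex combination of bases, with every coefficient at least $1/q$. In time polynomial in the input size, $q$, and $1/\xi$, we can draw a base $C'=\Round(x)$ with the following properties. For all level sets $S,S'$, writing $\mu_S=\E\delta_S(C')$,
\begin{itemize}
\item[(a)] $\mu_S\le(1+\xi)\delta_S(x)$, and in particular every set closed at $x$ is closed at $C'$;
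\item[(b)] $\log\E e^{\theta\delta_S(C')}\le\mu_S(e^\theta-1)$ for all $\theta\ge0$;
\item[(c)] $\E[\delta_S(C')\delta_{S'}(C')]\le(\mu_S+1)\mu_{S'}$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Restricting to a face.}
Let $\mathcal T$ consist of the level sets, of any source, that are closed at $x$. Let $h(e)$ count the members of $\mathcal T$ that contain $e$. Every base satisfies $h(B)\le\sum_{S\in\mathcal T}\rk(S)$, with equality exactly when all of $\mathcal T$ is closed at $B$. The bases that make up $x$ attain equality. By Lemma~\ref{lem:greedy}, the bases attaining equality are those of a direct sum of minors of $M$. Gaussian elimination gives a full-row-rank integer matrix $A$, of polynomial bit length, that represents this direct sum.

\textbf{Matching the marginals.}
Let $p_e(z)=\Pr(e\in B)$ under the measure of Lemma~\ref{lem:dpp}, and put $\zeta=\xi/(qm)$. Start from $z=\one$. While some $e$ has $p_e(z)<x_e-\zeta$, multiply $z_e$ by $1+\zeta$.

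To bound the number of steps, consider $\Psi(z)=\log Z(z)-\sum_ex_e\log z_e$. Each base $B$ making up $x$ has $\det(A_B)^2\ge1$, and so $\log Z(z)\ge\sum_{e\in B}\log z_e$. Averaging over these bases gives $\Psi\ge0$. One step changes $\Psi$ by
\[
\log(1+\zeta p_e)-x_e\log(1+\zeta)\le\zeta(p_e-x_e)+\zeta^2/2\le-\zeta^2/2.
\]
The procedure therefore stops within $2\zeta^{-2}\log Z(\one)$ steps, which is polynomial.

Draw $C'$ from the final measure. This can be done one element at a time, since the conditional probabilities are ratios of rational determinants. Sets in $\mathcal T$ are closed at $C'$ by construction. Any other level set has $\delta_S(x)\ge1/q$, so
\[
\mu_S\le\delta_S(x)+m\zeta\le(1+\xi)\delta_S(x).
\]
This proves (a).

\textbf{Bounding the moments.}
The matrix $P_{S,S}$ has the same rank as $A_S$, which is at most $\rk(S)$. After discarding or adding zero eigenvalues, $|C'\cap S|$ is distributed as a sum of exactly $\rk(S)$ independent Bernoulli variables. Complementing each variable shows that the same is true of $\delta_S(C')$. This gives (b), and also $\Var\delta_S(C')\le\mu_S$.

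The indicators of two distinct elements $e,f$ have covariance $-P_{ef}^2$, and $|C'|$ is constant. Consequently,
\begin{align*}
\Cov\big(\delta_S(C'),\delta_{S'}(C')\big)
&=\sum_{e<f}P_{ef}^2\big(\one_S(e)-\one_S(f)\big)\big(\one_{S'}(e)-\one_{S'}(f)\big)\\
&\le\sum_{e<f}P_{ef}^2\big(\one_{S'}(e)-\one_{S'}(f)\big)^2=\Var\delta_{S'}(C')\le\mu_{S'}.
\end{align*}
This proves (c).
\end{proof}

\begin{lemma}\label{lem:mgf}
Fix a source. If $\ell(x)\le D$ for some $D>0$, then for all $\theta\ge0$,
\[
\log\E e^{\theta R(\Round(x))}\le(1+\xi)R(x)\,\frac{e^{\theta D}-1}{D}.
\]
\end{lemma}

\begin{proof}
Only sets open at $x$ contribute to the regret of $C'=\Round(x)$. Their weights $y_S/D$ sum to at most one. By H\"older's inequality,
\[
\log\E e^{\theta R(C')}\le\sum_{S\text{ open at }x}\frac{y_S}D\log\E e^{\theta D\delta_S(C')}.
\]
Now apply parts (b) and (a) of Proposition~\ref{prop:round}, followed by \eqref{eq:levels}.
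\end{proof}

\section{BOUNDING WORST-CASE REGRET}\label{app:main}

We fix one source until the final union bound.

\subsection{Bounding Open Length}

\begin{lemma}\label{lem:merge}
Fix bases $C,B$ and a rate $\rho\in\{\rho_1,\dots,\rho_L\}$. Put $\alpha=(1+\xi)(1-\rho)\le1$ and $\beta=(1+\xi)\rho$. Then $C'=\Round((1-\rho)C+\rho B)$ satisfies
\[
\E F(C')\le\alpha F(C)+\beta F(B)\big(1+3\eta F(C)\big).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:round}(a), $\mu_S\le\alpha\delta_S(C)+\beta\delta_S(B)$. Let $o$ be the total length of the sets that are closed at $C$ and open at $C'$. Each such set is open at $B$, so $o\le\ell(B)$. Put $G=e^{\eta o}-1$. Since $\ell(C')\le\ell(C)+o$,
\begin{equation}\label{eq:Fsplit}
F(C')\le e^{\eta\ell(C)}\sum_Sy_S\,\delta_S(C')(1+G).
\end{equation}
We have two bounds on $G$:
\[
G\le u:=e^{\eta\ell(B)}-1,\qquad
G\le\eta e^{\eta\ell(B)}\sum_{S'\text{ closed at }C}y_{S'}\delta_{S'}(C').
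\]
The last sum has mean at most $\beta R(B)$. With $v=\eta\beta F(B)$, Proposition~\ref{prop:round}(c) gives
\[
\E[\delta_S(C')G]\le\min\{\mu_Su,\ (\mu_S+1)v\}\le\mu_S\min\{u,v\}+v.
\]
If $S$ is open at $C$, then $\delta_S(C)\ge1$, and hence
\begin{align*}
\E[\delta_S(C')(1+G)]&\le\alpha\delta_S(C)(1+v)+\beta\delta_S(B)(1+u)+v\\
&\le(\alpha+2v)\,\delta_S(C)+\beta e^{\eta\ell(B)}\delta_S(B).
\end{align*}
If $S$ is closed at $C$, the same final bound follows directly from $G\le u$. Substituting into \eqref{eq:Fsplit} yields
\[
\E F(C')\le(\alpha+2v)F(C)+\beta F(B)e^{\eta\ell(C)}.
\]
Applying \eqref{eq:self} to the last factor completes the proof.
\end{proof}

\begin{proposition}\label{prop:length}
The base $C$ generated at any fixed position within a call to $\Sample(L)$ satisfies $\E F(C)\le48$ and $\E e^{\eta\ell(C)}\le2$.
\end{proposition}

\begin{proof}
Define $b_i$ by $1/b_i=1/24-4\eta i$, so that $24=b_0\le\dots\le b_L=48$. We show by induction on $i$ that each base generated within $\Sample(i)$ has expected penalized regret at most $b_i$. Proposition~\ref{prop:eg} covers $i=0$, and also the initial base $C_0$ at every level.

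Suppose $\E F(C_t)\le b_i$. The base $B_t$ is independent of $C_t$, so Lemma~\ref{lem:merge} gives
\[
\E F(C_{t+1})\le\alpha b_i+\beta b_{i-1}(1+3\eta b_i).
\]
Since $1-\alpha=\beta-\xi$, the right side is at most $b_i$ exactly when
\[
\frac{1-\xi/\beta}{b_{i-1}}\ge\frac1{b_i}+3\eta.
\]
This holds because $\xi/\beta\le\eta$, $b_{i-1}\ge1$, and $1/b_{i-1}=1/b_i+4\eta$. The second claim follows from \eqref{eq:self}.
\end{proof}

Let $Q_i$ be the number of bases generated within $\Sample(i)$. Then $Q_0=1$ and
\[
Q_i=1+N_i(Q_{i-1}+1)\le\frac{9\log K}{\rho_i}\,Q_{i-1}.
\]
The $J$ top-level calls therefore generate
\begin{equation}\label{eq:count}
Q:=JQ_L\le J(9\log K)^L\,2^{L+2^L}\le K^{2+o(1)}
\end{equation}
bases in total. Define
\[
W=\eta^{-1}\log(2^JQK^3).
\]
Then $W\ge576\log K$ and $W=O(L\log K)$. We call an execution of $\Sample(i)$ \emph{good} if every base generated within it has open length at most $W$.

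\subsection{Bounding Regret Tails}

\begin{proposition}\label{prop:tails}
Put $\theta_i=\rho_i/(16W)$ and $a_i=48\cdot2^i$. For $0\le i\le L$, the output $B$ of $\Sample(i)$ satisfies
\[
\E\big[e^{\theta_iR(B)}\one\{\text{the execution is good}\}\big]\le e^{\theta_ia_i}.
\]
\end{proposition}

\begin{proof}
For $i=0$, Proposition~\ref{prop:eg} and \eqref{eq:params} give $\theta_0R(B)\le1$ and $\E R(B)\le24$. Thus $\E e^{\theta_0R(B)}\le1+48\theta_0$.

For $i\ge1$, write $\rho=\rho_i$ and $\theta=\theta_i$. Let $\mathcal G_t$ be the event that all bases generated in this call, up to and including $C_t$, have open length at most $W$. Let $\mathcal H_t$ be the event that the execution producing $B_t$ is good. Put
\[
U_t=\E\big[e^{\theta R(C_t)}\one_{\mathcal G_t}\big].
\]

On $\mathcal G_t\cap\mathcal H_t$, the point being rounded has open length at most $2W$. Since $2W\theta=\rho/8$ and $\xi\le\rho/8$,
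\[
(1+\xi)\frac{e^{2W\theta}-1}{2W}\le(1+\rho/8)^2\theta\le(1+\rho/3)\theta.
\]
On this event, Lemma~\ref{lem:mgf} therefore gives
\[
\log\E\big[e^{\theta R(C_{t+1})}\mid\text{past}\big]\le\Big(1-\frac{2\rho}3\Big)\theta R(C_t)+\frac{7\rho}6\,\theta R(B_t).
\]
We have $\mathcal G_{t+1}\subseteq\mathcal G_t\cap\mathcal H_t$, and the pairs $(C_t,\one_{\mathcal G_t})$ and $(B_t,\one_{\mathcal H_t})$ are independent. Hence
\[
U_{t+1}\le\E\big[e^{(1-2\rho/3)\theta R(C_t)}\one_{\mathcal G_t}\big]\cdot\E\big[e^{(7\rho/6)\theta R(B_t)}\one_{\mathcal H_t}\big].
\]
By \eqref{eq:params}, $(7\rho/6)\theta=\frac7{12}\theta_{i-1}$. Apply $\E X^p\le(\E X)^p$, valid for $X\ge0$ and $0<p\le1$, to both factors. The induction hypothesis gives
\[
U_{t+1}\le U_t^{1-2\rho/3}\exp\Big(\frac{7\rho}6\,\theta a_{i-1}\Big).
\]
Starting from $U_0\le e^{8K\theta}$, we obtain
\[
U_t\le\exp\Big(\theta\Big[8K(1-2\rho/3)^t+\frac74a_{i-1}\Big]\Big).
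\]
At $t=N_i$, the bracket is at most $8+\frac74a_{i-1}\le2a_{i-1}=a_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $X_1,\dots,X_J$ be the outputs of $\Sample(L)$ whose average is $\bar x$. We bound the probabilities of four events.

First, by Proposition~\ref{prop:length} and Markov's inequality, some execution fails to be good with probability at most $2Qe^{-\eta W}\le K^{-3}$.

Second, $\ell(\bar x)\le\sum_j\ell(X_j)$. By independence and the same proposition,
\[
\Pr\big(\ell(\bar x)>W\big)\le2^Je^{-\eta W}\le K^{-3}.
\]

Third, $\theta_L=1/(64W)$ and $a_L\le96\log_2K\le W$. Independence and Proposition~\ref{prop:tails} give
\[
\Pr\big(R(\bar x)>193W\text{ and all executions are good}\big)\le e^{J\theta_L(a_L-193W)}\le e^{-3J}\le K^{-3}.
\]

Fourth, condition on any $\bar x$ with $\ell(\bar x)\le W$ and $R(\bar x)\le193W$. Lemma~\ref{lem:mgf} with $D=W$ and $\theta=(\log\log K)/W$ gives $\log\E e^{\theta R(\hat B)}\le200\log K$. Thus
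\[
\Pr\Big(R(\hat B)>\frac{203\,W\log K}{\log\log K}\ \Big|\ \bar x\Big)\le K^{-3}.
\]

A union bound over the four events and the $K$ sources gives failure probability at most $4/K^2\le1/4$. Since $W=O(\log K\log\log K)$, the regret is otherwise $O(\log^2K)$ under every source. Undoing the normalization multiplies this bound by $V\le2\,\OPT$.

For the running time, the algorithm makes $\lceil K\log K\rceil$ oracle calls of $O(rK)$ moves each. By \eqref{eq:count}, it makes polynomially many calls to $\Round$. By \eqref{eq:params}, each of these has $q$ and $1/\xi$ polynomial in $K$.
\end{proof}

\section{STRONGLY BASE-ORDERABLE MATROIDS}\label{app:sbo}

\subsection{Proof of Theorem~\ref{thm:sbo}}

\begin{proof}
Fix a base $B$, and take the bijection $\pi$ to $B^*$ given by strong base-orderability. Put $B_e=B-e+\pi(e)$. For a fixed source, let $\Delta_e=R(B_e)-R(B)$. Let $\Delta^+$ and $-\Delta^-$ be the sums of the positive and the negative $\Delta_e$, respectively.

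Making all the negative swaps together produces a base, so $\Delta^-\le R(B)$. Also $\Delta^+-\Delta^-=R(B^*)-R(B)$. It follows that $\Delta^+\le1$ and $\Delta^-\ge R(B)-1$.

If $a$ and $b$ have the same sign, then $(e^a-1)+(e^b-1)\le e^{a+b}-1$. Grouping the swaps by sign gives
\begin{align*}
\sum_e\big(e^{R(B_e)/2}-e^{R(B)/2}\big)&\le e^{R(B)/2}\big(e^{\Delta^+/2}+e^{-\Delta^-/2}-2\big)\\
&\le\sqrt e-(2-\sqrt e)\,e^{R(B)/2}.
\end{align*}
Let $\Gamma(B)=\sum_se^{R_s(B)/2}$. When $\Gamma(B)\ge9K$, summing over sources gives $\sum_e(\Gamma(B_e)-\Gamma(B))\le-\Gamma(B)/6$. Some single swap therefore reduces $\Gamma$ by a factor $1-\frac1{6r}$.

Since $\Gamma(B^\circ)\le Ke^{K/2}$, local search reaches $\Gamma(B)\le10K$ in $O(rK)$ moves. Every regret is then at most $2\log(10K)$. The normalization costs a further factor $2$.
\end{proof}

\section{ADDITIONAL ALGORITHM DETAILS}

\subsection{Numerical Precision}

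The rounding procedure uses exact rational arithmetic. Its weights are polynomially bounded powers of $1+\zeta$, and its matrix is always computed from the original representation, so bit lengths stay polynomial.

The exponentials elsewhere are needed only to inverse-polynomial relative accuracy. In both local searches, progress is guaranteed even somewhat below the stopping threshold, and half of the guaranteed progress suffices. In Proposition~\ref{prop:eg}, the difference between $2$ and the true constant $e-1$ absorbs the error in the weights. A candidate swap whose exponent alone shows that it cannot improve the current value is discarded without evaluation. All exponents that are evaluated are then polynomially bounded.

\section{ADDITIONAL DISCUSSION}

\subsection{Limitations \& Future Work}

For spanning trees, the best exponent of $\log K$ lies between $1$ and $2$, and we do not determine it. The algorithm is randomized, and we have not optimized its constants or running time.

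The results of Appendix~\ref{app:game} hold for every matroid. The rational representation is used only in Proposition~\ref{prop:round}. An efficient rounding procedure with the same three properties for general matroids would extend Theorem~\ref{thm:main} to them.

\end{document}
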